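# Dual coordinate ascent without strict convexity: how many blocks must move together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng proved that dual block coordinate ascent solves a class of separable convex programs when the cost $f_0$ of the coupling variables is strictly convex and co-finite and all costs are continuous on their domains. We remove these hypotheses, keeping his constraint qualification and assuming a nonempty bounded solution set. To each proper closed convex $f_0$ we attach an integer $d$, which is zero in Tseng's setting. We prove convergence of the dual values, and recover primal solutions, when every $d+1$ blocks are updated together at bounded intervals and, if $d\ge1$, the steps are underrelaxed. For every $f_0$ the number $d+1$ is best possible: if some set of at most $d+1$ blocks is never updated together, the method stalls for a suitable choice of the remaining data and the starting point.

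*Key words:* Dual block coordinate ascent, non-strict convexity, underrelaxation, Helly's theorem, primal recovery.

## 1. Introduction

In [15], Tseng studied convex programs in which $K$ otherwise independent subproblems share a vector $x_0$ with cost $f_0(x_0)$. His method maximizes the dual functional over one block of multipliers at a time, and it includes Han's decomposition method [5] and the method of multipliers. His main theorem [15, Theorem 3.1] says that the primal iterates are bounded and cluster only at solutions. It requires $f_0$ to be strictly convex. Otherwise the conjugate $f_0^*$ may have kinks, at which no single block can be improved. What should replace the theorem when $f_0$ is merely convex?

Our first result answers this in terms of the *flatness* $d$ of $f_0$, defined as one less than the largest dimension of a normal cone to the epigraph of $f_0^*$. Assume Tseng's constraint qualification and a nonempty bounded solution set. Then his conclusions hold for arbitrary proper closed convex costs, provided that every $d+1$ blocks are updated together at bounded intervals (Theorem 3.1). For $d\geq1$ we underrelax the steps and average recent subproblem solutions to obtain the primal iterate. For $d=0$ neither change is needed, so Tseng's theorem is a special case. The flatness can be far smaller than the dimension: for the Euclidean norm, $d=1$ in every dimension, and pairs of blocks suffice.

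Our second result is a converse for each individual $f_0$ (Theorem 3.2). If convergence is required for all choices of the other data and the starting point, no set of $d+1$ blocks can be omitted. In particular, the original single-block method has this guarantee exactly when $d=0$. Examples with $d=1$ show that underrelaxation and the bound on the intervals cannot be dropped.

For strictly convex coupling costs much more is known. For quadratic and certain Bregman costs the constraint qualification can be removed or weakened [1, 3, 12]. Other orders of iteration are treated in [7, 8], and infinite-dimensional spaces in [13]. Our theorem does not subsume those results. For nondifferentiable objectives, Tseng [16] obtains stationary cluster points under a regularity assumption that makes coordinatewise optimal points stationary. Pang [12] considers group updates without a quadratic term and gives an example of failure.

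The closest work concerns working set methods for a smooth, or smooth plus separable, objective under $m$ linear equations. There it is known that $m+1$ variables at a time suffice, with working sets chosen from gradient information or at random [2, 9, 11, 17]. A prescribed order is treated in [10] for one equation and bounds. In our terms, this literature corresponds to an $f_0^*$ that is smooth on an affine set, and we claim no novelty for the number $d+1$ in that case. To our knowledge, the theorem for arbitrary $f_0$, where the kinks of $f_0^*$ vary in position and direction, is new, as is its converse. Our use of underrelaxation is a quantitative relative of the relative interior rule of Werner and Průša [18], whose convergence theorem assumes bounded iterates and a continuous choice of block optimizers. Averaging subproblem solutions goes back to Dantzig and Wolfe [4].

Sections 2 and 3 present the problem, the algorithm and the two theorems. Section 4 proves the converse and gives the examples. Section 5 treats Han's problem and rates of convergence. Section 6 contains the convergence proof.

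All spaces are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We follow [14] in writing $\operatorname{dom}h$, $\operatorname{epi}h$, $h^*$ and $\partial h$ for the effective domain, epigraph, conjugate and subdifferential of $h$, and $\operatorname{ri}$ for relative interior. A function is *co-finite* if its conjugate is finite everywhere. We use Helly's theorem [14, Theorem 21.6]: finitely many convex sets in an affine space of dimension at most $n$ have a common point if every $n+1$ or fewer of them do.

## 2. Problem description

Let $K\ge2$ and let $f_k$ be a proper closed convex function on $\mathbb R^{m_k}$, $k=0,\dots,K$. The problem is

$$
\begin{aligned}
&\text{minimize} && f(x)=f_0(x_0)+f_1(x_1)+\dots+f_K(x_K)\\
&\text{subject to} && A_kx_0+B_kx_k=b_k,\qquad k=1,\dots,K.
\end{aligned}\tag{2.1}
$$

We abbreviate the constraints as $Ex=b$ and denote the optimal value by $v^*$. Two assumptions are in force throughout.

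**Assumption A.** The set of optimal solutions of (2.1) is nonempty and bounded.

**Assumption B.** There is an $x^\circ\in\operatorname{dom}f$ such that $Ex^\circ=b$, $x_0^\circ\in\operatorname{ri}(\operatorname{dom}f_0)$ and, for each $k\ge1$, either $x_k^\circ\in\operatorname{ri}(\operatorname{dom}f_k)$ or $f_k$ is polyhedral.

Assumption B is the constraint qualification of [15]. Assumption A follows from the hypotheses made there [15, Lemma 2.1].

For $p=(p_1,\dots,p_K)$ put $u_0(p)=\sum_{k\ge1}A_k^\top p_k$ and $u_k(p)=B_k^\top p_k$ for $k\ge 1$. The dual functional is

$$
q(p)=\inf_x\{f(x)+\langle p,b-Ex\rangle\}=\langle p,b\rangle-\sum_{k=0}^Kf_k^*(u_k(p)).\tag{2.2}
$$

It is concave and upper semicontinuous. For $p\in\operatorname{dom}q$, define the residuals

$$
\rho_k(x_k,p)=f_k(x_k)+f_k^*(u_k(p))-\langle u_k(p),x_k\rangle,\qquad \rho(x,p)=\sum_{k=0}^K\rho_k(x_k,p).
$$

Each $\rho_k$ is nonnegative and convex in $x_k$. For $k\ge1$ it depends on $p$ only through $p_k$. By (2.2),

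$$
f(x)=q(p)+\rho(x,p)+\langle p,Ex-b\rangle.\tag{2.3}
$$

**Lemma 2.1.**

(a) *For every real $\alpha$, the set $\{x\mid f(x)\le\alpha,\ \|Ex-b\|\le1\}$ is bounded.*

(b) *The maximum of $q$ is attained and equals $v^*$. This requires only Assumption B and the finiteness of $v^*$.*

**Proof.** (a) The zero level set of the closed convex function $\max\{f(x)-v^*,\|Ex-b\|\}$ is nonempty and bounded. Hence all its level sets are bounded [14, Corollary 8.7.1].

(b) By [14, Theorem 20.1], the conjugate of a sum of proper convex functions is the infimal convolution of their conjugates, with the infimum attained, if the domains of the polyhedral summands and the relative interiors of the other domains have a common point. Apply this to the functions $x\mapsto f_k(x_k)$ and the indicator function of $\{x\mid Ex=b\}$, and evaluate at $0$. □

For $u\in\operatorname{dom}f_0^*$, let $N(u)$ be the normal cone to $\operatorname{epi}f_0^*$ at $(u,f_0^*(u))$. It consists of the vectors $(z,-t)$, $t\ge0$, with

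$$
\langle z,u'-u\rangle-t(\beta-f_0^*(u))\le0\qquad\forall\,(u',\beta)\in\operatorname{epi}f_0^*.\tag{2.4}
$$

Thus $(z,-1)\in N(u)$ means that $z\in\partial f_0^*(u)$, and $(z,0)\in N(u)$ means that $z$ is normal to $\operatorname{dom}f_0^*$ at $u$. The *flatness* of $f_0$ is

$$
d=\max_{u\in\operatorname{dom}f_0^*}\dim N(u)-1.\tag{2.5}
$$

We always have $0\le d\le m_0$. The following cases can be read off from the definition.

- If $f_0$ is co-finite, then $d$ is the largest dimension of a set $\partial f_0^*(u)=\arg\min\{f_0-\langle u,\cdot\rangle\}$. In particular, $d=0$ under the hypotheses of [15].
- The functions $-\sum_i\log z_i$ and $\sqrt{1+\|z\|^2}$ are not co-finite, but have $d=0$.
- An $\ell_s$ norm with $1<s<\infty$ has $d=1$, since its conjugate is the indicator function of a smooth ball.
- For a convex quadratic function, $d$ is the nullity of the Hessian.

## 3. Algorithm description

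A *group* is a nonempty set $G\subseteq\{1,\dots,K\}$, and we write $G_+=G\cup\{0\}$. A vector $(x_k)_{k\in G_+}$ is *$G$-feasible* if each $x_k$ lies in $\operatorname{dom}f_k$ and the constraints of (2.1) indexed by $G$ hold. For such a vector and $p\in\operatorname{dom}q$, set

$$
\begin{aligned}
L_G(x,p)&=q(p)+\sum_{k\in G_+}\rho_k(x_k,p)\\
&=\sum_{k\in G_+}f_k(x_k)+\sum_{k\notin G_+}\big[\langle p_k,b_k-A_kx_0\rangle-f_k^*(B_k^\top p_k)\big].
\end{aligned}\tag{3.1}
$$

The first expression shows that $L_G(x,p)\ge q(p)$. The second shows that $L_G(x,\cdot)$ is concave and does not depend on the blocks $p_k$, $k\in G$.

**Lemma 3.1.** *For every group $G$ and every $p\in\operatorname{dom}q$,*

$$
\max\{q(p')\mid p'_k=p_k\ \ \forall k\notin G\}=\inf\{L_G(x,p)\mid x\text{ is }G\text{-feasible}\},
$$

*and the maximum is attained.*

**Proof.** The problem on the right has the form (2.1), with an affine function added to $f_0$. It satisfies Assumption B, and its value is finite because it is feasible and $L_G\geq q(p)$. The problem on the left is its dual. Apply Lemma 2.1(b). □

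We keep the name DBCA (dual block coordinate ascent) from [15].

**Group DBCA algorithm.** Fix $\theta\in(0,1]$ and $p^0\in\operatorname{dom}q$. At iteration $r\ge1$, select a group $G^r$ and any

$$
\hat p^r\in\arg\max\{q(p)\mid p_k=p_k^{r-1}\ \ \forall k\notin G^r\},\tag{3.2}
$$

and set

$$
p^r=(1-\theta)p^{r-1}+\theta\hat p^r.\tag{3.3}
$$

Also record a $G^r$-feasible vector $\hat x^r$ with

$$
L_{G^r}(\hat x^r,p^{r-1})\le q(\hat p^r)+\varepsilon_r,\qquad\text{where }\varepsilon_r\to0.\tag{3.4}
$$

By Lemma 3.1 these steps are possible for any $\varepsilon_r>0$. One may take $\varepsilon_r=0$ whenever the primal subproblem has a solution.

**Covering order.** The order $\{G^r\}$ is *$n$-covering with period $T$* if, for every $r\ge0$, every set of at most $n$ indices is contained in one of $G^{r+1},\dots,G^{r+T}$.

For single blocks, a 1-covering order is an essentially cyclic order in the sense of [15]. For $n\le K$, cycling through all groups of size $n$ is $n$-covering with $T=\binom Kn$.

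For $r\ge T$ and $k=0,\dots,K$, let $J_k^r=\{j\mid r-T<j\le r,\ k\in G_+^j\}$, and let

$$
H^r=\prod_{k=0}^K\operatorname{conv}\{\hat x_k^j\mid j\in J_k^r\}.
$$

We consider two primal sequences. The first chooses the least infeasible average of recent subproblem solutions:

$$
x^r\in\arg\min\{\|Ex-b\|\mid x\in H^r\}.\tag{3.5}
$$

This least squares problem in the weights does not involve the costs, and it need only be solved when a primal point is wanted. The second, used in [15], takes the latest solutions:

$$
x_k^r=\hat x_k^{j}\quad\text{with } j=\max J_k^r,\qquad k=0,\dots,K.\tag{3.6}
$$

**Theorem 3.1.** *Let Assumptions A and B hold, let $d$ be the flatness of $f_0$, and run the group DBCA algorithm in a $(d+1)$-covering order. Suppose that either*

(i) *$0<\theta<1$ and $x^r$ is given by (3.5), or*

(ii) *$d=0$, $0<\theta\le1$ and $x^r$ is given by (3.6).*

*Then:*

(a) *$\{x^r\}$ is bounded and all its cluster points solve (2.1). Moreover, $Ex^r\to b$ and $f(x^r)\to v^*$.*

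(b) *$q(p^r)\to v^*$, and every cluster point of $\{p^r\}$ maximizes $q$. If the set of maximizers of $q$ is bounded, so is $\{p^r\}$.*

Theorem 3.1 of [15] is contained in case (ii), with single blocks, $\theta=1$ and $\varepsilon_r=0$. The proof is deferred to Section 6. The converse is as follows.

**Theorem 3.2.** *Let $f_0$ be any proper closed convex function, with flatness $d$, and let $S\subseteq\{1,\dots,K\}$ satisfy $1\le|S|\le d+1$. There exist a problem (2.1) with this $f_0$ and with real-valued polyhedral $f_1,\dots,f_K$, satisfying Assumptions A and B, and a point $p^0\in\operatorname{dom}q$ with $q(p^0)<v^*$, such that every run from $p^0$ in which no $G^r$ contains $S$ has $p^r=p^0$ for all $r$.*

Taking $|S|=2$ when $d\ge1$ gives the exact scope of the original method.

**Corollary 3.1.** *Fix $f_0$ and $K\ge2$. Single-block ascent with $\theta=1$ in essentially cyclic order gives $q(p^r)\to v^*$, for all remaining data satisfying Assumptions A and B and all $p^0\in\operatorname{dom}q$, if and only if $d=0$.*

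## 4. Necessity of the hypotheses

**Proof of Theorem 3.2.** Choose $\bar u$ so that $N=N(\bar u)$ has dimension $d+1$. Put $e=(\bar u,f_0^*(\bar u))$ and $W=\operatorname{span}N$. Since $\operatorname{ri}N$ is open in $W$, it contains a basis $w_0,\dots,w_d$ of $W$. Let $\ell_i=(a_i,\beta_i)\in W$, $i=0,\dots,d$, be the dual basis, so that $\langle\ell_i,w_j\rangle=\delta_{ij}$. Consider

$$
\begin{aligned}
&\text{minimize} && f_0(x_0)+\zeta+\sum_{i=0}^d|\xi_i|\\
&\text{subject to} && \langle\bar u,x_0\rangle+\zeta=0,\qquad \langle a_i,x_0\rangle+\xi_i=\beta_i,\quad i=0,\dots,d.
\end{aligned}
$$

Distribute the last $d+1$ constraints, with their variables $\xi_i$, among the blocks in $S$, giving each block at least one. Put the first constraint and $\zeta$ in any block of $S$. For $k\notin S$ take a scalar $x_k$, the cost $f_k=0$ and the constraint $x_k=0$.

Assumption B holds because any $x_0\in\operatorname{ri}(\operatorname{dom}f_0)$ extends to a feasible point. To check Assumption A, eliminate $\zeta$ and $\xi$. The recession function of $f_0$ is the support function of $\operatorname{dom}f_0^*$ [14, Theorem 13.3]. So the resulting objective has recession function

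$$
z\mapsto\sup_{u\in\operatorname{dom}f_0^*}\langle z,u-\bar u\rangle+\sum_i|\langle a_i,z\rangle|.
$$

Both terms are nonnegative. If both vanish, then $(z,0)$ belongs to $N$ and is orthogonal to a basis of $W$, so $z=0$. The objective therefore has no direction of recession, and its set of minimizers is nonempty and bounded [14, Theorem 27.1(d)].

On $\operatorname{dom}q$, the multiplier of the first constraint is $1$, those of the blocks outside $S$ are $0$, and the others form a vector $y\in[-1,1]^{d+1}$. On this cube,

$$
q(y)=\sum_i\beta_iy_i-f_0^*\Big(\bar u+\sum_iy_ia_i\Big).
$$

Let $p^0$ correspond to $y=0$, and write $\ell(y)=\sum_iy_i\ell_i$. For $y$ in the cube and any real $s$,

$$
q(y)\ge q(0)+s\iff e+\ell(y)-(0,s)\in\operatorname{epi}f_0^*.\tag{4.1}
$$

A group that does not contain $S$ holds some $y_i$ at $0$. Let $y\ne0$ have $y_i=0$. For small $t>0$ we have $w_i+t\ell(y)\in N$, and

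$$
\langle w_i+t\ell(y),\ell(y)\rangle=t\|\ell(y)\|^2>0.
$$

Hence $e+\ell(y)\notin\operatorname{epi}f_0^*$, and $q(y)<q(0)$. Thus $p^0$ is the only maximizer in (3.2), and the run is constant.

It remains to show that $p^0$ is not optimal. Let $D$ be the convex cone generated by $\operatorname{epi}f_0^*-e$. Its closure is the polar of $N$. Consequently $\operatorname{ri}D$, which equals the relative interior of that closure, is invariant under translation by $W^\perp$. It therefore contains a point of $W$, say $\ell(y)$. Since $(0,1)\in D$, we have $\ell(y)-(0,s)\in D$ for some $s>0$. For small $t>0$, (4.1) then gives $q(ty)\ge q(0)+ts$. □

The next two examples have $K=3$, scalar variables and $d=1$. Both satisfy Assumptions A and B.

**Example 4.1** (full steps can fail in every order of pairs). Let $f_0=0$ and $f_k(x_k)=\max\{|x_k|-1,0\}$, with constraints $x_0-x_k=0$. Then $v^*=0$, and

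$$
q(p)=-|p_1|-|p_2|-|p_3|\quad\text{on}\quad\operatorname{dom}q=\{p\in[-1,1]^3\mid p_1+p_2+p_3=0\}.
$$

Take $\theta=1$ and any sequence of pairs $G^r$. Start at a permutation of $(-1,0,1)$ whose zero entry has its index in $G^1$. If $G^r$ contains the index of the zero entry, then keeping the two entries and exchanging them both give maximizers in (3.2). Any two pairs intersect, so we can always leave the zero entry at an index in $G^{r+1}$. Then $q(p^r)=-2$ for all $r$.

**Example 4.2** (using every pair infinitely often is not enough). Let $f_0(x_0)=x_0$, let $f_1,f_2,f_3$ be the indicator function of $[0,\infty)$, and take the constraints $x_0-x_k=b_k$ with $b=(0,0,1)$. Then $v^*=1$, $\operatorname{dom}q$ is the unit simplex, and $q(p)=p_3$ there.

Fix $\theta\in(0,1)$ and $p^0=(1,0,0)$. In round $i$, use $\{1,2\}$ for $n_i$ iterations, choosing the maximizer with $\hat p_1=0$, and then use $\{1,3\}$ once. Next use $\{1,2\}$ for $n_i$ iterations, choosing $\hat p_2=0$, and then use $\{2,3\}$ once. The round raises $p_3$ by at most $2(1-\theta)^{n_i}$. If these bounds sum to less than $1$, then $\lim q(p^r)<v^*$.

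## 5. Relation with Han's method and working set methods

Han [5] considers

$$
\min_z\ \tfrac12\langle z,Qz\rangle+\langle a,z\rangle+h_1(z)+\dots+h_K(z),\tag{5.1}
$$

with $Q$ symmetric positive definite and the $h_k$ proper closed convex. As observed in [15], his method is single-block ascent for (2.1), with the quadratic part as $f_0$, with $f_k=h_k$, and with the constraints $x_0-x_k=0$. Theorem 3.1 allows $Q$ to be singular.

**Corollary 5.1.** *Let $Q$ be symmetric positive semidefinite with nullity $n$. Suppose that (5.1) has a nonempty bounded solution set, and that the domains of the polyhedral $h_k$ and the relative interiors of the other domains have a common point. For $0<\theta<1$ and an $(n+1)$-covering order, the sequence $\{x_0^r\}$ given by (3.5) is bounded and clusters only at solutions of (5.1).*

For example, a support vector machine with an unpenalized intercept has $n=1$, which accounts for the pairs used in its decomposition methods. For partially strongly convex models, sublinear rates are known when working sets are chosen adaptively [2]. Our argument gives a rate for any prescribed covering order, without a bound on the dual level sets.

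**Proposition 5.1.** *Let Assumptions A and B hold. Suppose that $f_0-\frac12\langle\cdot,Q\,\cdot\rangle$ is convex, where $Q$ is symmetric positive semidefinite with nullity $n$. If $0<\theta<1$ and the order is $(n+1)$-covering with period $T$, then $v^*-q(p^r)=O(1/r)$. In the case $Q=0$, $n=m_0$,*

$$
v^*-q(p^{r+T})\le\big(1-\theta(1-\theta)^{T-1}\big)\big(v^*-q(p^r)\big).
$$

The proof uses two lemmas from Section 6 and is given at the end of that section.

## 6. Convergence proof for the group DBCA algorithm

The proof in [15] uses strict convexity to show that successive subproblem solutions approach each other. For $d\ge1$ they need not do so. We show instead that the solutions from one period all have small residuals at a single dual point. Helly's theorem then provides nearly feasible averages of them.

By concavity,

$$
q(p^r)-q(p^{r-1})\ge\theta\big(q(\hat p^r)-q(p^{r-1})\big)\ge0.\tag{6.1}
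$$

Hence $q(p^r)$ and $q(\hat p^r)$ converge to a common limit $q^\infty\le v^*$. Let $P=\{p\mid q(p)\ge q(p^0)\}$ and $\gamma=f(x^\circ)-q(p^0)$. By (2.3),

$$
\rho(x^\circ,p)\le\gamma\qquad\forall p\in P.\tag{6.2}
$$

The set $P$ may be unbounded. The first lemma compensates for this.

**Lemma 6.1.** *There is a constant $c\ge0$ such that*

$$
f(x)\le q(p)+\rho(x,p)+c\|Ex-b\|\qquad\forall x\in\operatorname{dom}f,\ p\in P.
$$

**Proof.** Let $D_k$ be the affine hull of $\operatorname{dom}f_k$ if $x_k^\circ\in\operatorname{ri}(\operatorname{dom}f_k)$, and let $D_k=\operatorname{dom}f_k$ otherwise. Then $D=\prod_kD_k$ is a polyhedron containing $\operatorname{dom}f$. The cone $C$ generated by $D-x^\circ$ is polyhedral and agrees with $D-x^\circ$ near $0$.

A convex function is continuous on the relative interior of its domain, and a polyhedral function is bounded on bounded parts of its domain. So there are $\eta>0$ and $\mu$ with $f(x^\circ+h)\le\mu$ for all $h\in C$ with $\|h\|\le\eta$.

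Hoffman's bound [6] says that the distance to the solution set of a consistent linear system is at most a constant, depending only on the matrix, times the constraint violation. Applying it at the point $0$, we obtain $\kappa>0$ such that each $y\in EC$ equals $Eh$ for some $h\in C$ with $\|h\|\le\kappa\|y\|$.

Let $x\in\operatorname{dom}f$ and $y=Ex-b=E(x-x^\circ)\in EC$. If $y\ne0$, take such an $h$ and put $t=\eta/(\kappa\|y\|)$. For $p\in P$, (2.2) gives

$$
q(p^0)\le q(p)\le f(x^\circ+th)-t\langle p,y\rangle\le\mu-t\langle p,y\rangle.
$$

Thus $\langle p,y\rangle\le c\|y\|$ with $c=\kappa(\mu-q(p^0))/\eta$. This also holds for $y=0$. Now use (2.3). □

Since $f_0$ need not be co-finite, points with small residual may tend to infinity. We therefore compare points through the unit vectors

$$
\nu(z)=(z,-1)/\|(z,-1)\|.
$$

In the next two lemmas, $\{p^r\}$ may be any sequence in $P$.

**Lemma 6.2.** *Let $G_1,\dots,G_s$ be groups such that every set of at most $d+1$ indices is contained in one of them. Let $p^r\in P$ and $z^{r,j}\in\operatorname{dom}f_0$ satisfy $\rho_0(z^{r,j},p^r)\to0$ for $j=1,\dots,s$. Then, along a subsequence, there are points*

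$$
z_k^r\in\operatorname{conv}\{z^{r,j}\mid k\in G_j\},\qquad k=1,\dots,K,
$$

*such that $\nu(z_k^r)-\nu(z_1^r)\to0$ for every $k$.*

**Proof.** We first find a limiting normal cone. Let $V$ be the subspace parallel to the affine hull of $\operatorname{dom}f_0$, and let $u^r$ be the projection of $u_0(p^r)$ onto $V$. The discarded component defines a linear function that is constant on $\operatorname{dom}f_0$. Hence

$$
\rho_0(z,p^r)=f_0(z)+f_0^*(u^r)-\langle u^r,z\rangle\qquad\forall z\in\operatorname{dom}f_0.\tag{6.3}
$$

From (6.2) and $\rho_0\ge0$ we obtain, for all small $h\in V$,

$$
\langle u^r,h\rangle\le f_0(x_0^\circ+h)-f_0(x_0^\circ)+\gamma .
$$

As $x_0^\circ\in\operatorname{ri}(\operatorname{dom}f_0)$, the sequence $\{u^r\}$ is bounded. By (6.3) at $z=x_0^\circ$, so is $\{f_0^*(u^r)\}$. Pass to a subsequence on which $(u^r,f_0^*(u^r))\to(\bar u,\alpha)$. Then $f_0^*(\bar u)\le\alpha$. Put $N=N(\bar u)$.

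Let $\Lambda$ be the subspace of all $z$ for which $\langle z,\cdot\rangle$ is constant on $\operatorname{dom}f_0^*$. By (2.4),

$$
N\cap(-N)=\Lambda\times\{0\}.\tag{6.4}
$$

Let $\pi$ be the projection onto $\Lambda^\perp$. For $(u,\beta)\in\operatorname{epi}f_0^*$ we have $\langle z,u\rangle-\beta\le f_0(z)$ and $u-u^r\in\Lambda^\perp$. So (6.3) gives

$$
\langle\pi z^{r,j},u-u^r\rangle-(\beta-f_0^*(u^r))\le\rho_0(z^{r,j},p^r).\tag{6.5}
$$

Pass to a further subsequence on which $\nu(\pi z^{r,j})\to w^j$ for every $j$. Divide (6.5) by $\|(\pi z^{r,j},-1)\|\ge1$ and take limits. Since $f_0^*(\bar u)\le\alpha$ and the last coordinate of $w^j$ is nonpositive, the result is (2.4). Thus $w^j\in N$.

The $w^j$ are unit vectors in the convex cone $N\cap(\Lambda^\perp\times\mathbb R)$, which contains no line by (6.4). Their convex hull therefore excludes $0$. Its point $a$ of least norm lies in $\Lambda^\perp\times\mathbb R$ and satisfies $\langle a,w^j\rangle>0$ for all $j$. For large $r$ we may define

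$$
v^{r,j}=\frac{(z^{r,j},-1)}{\langle a,(z^{r,j},-1)\rangle},
$$

with a positive denominator. The component of $v^{r,j}$ in $\Lambda^\perp\times\mathbb R$ converges to $w^j/\langle a,w^j\rangle$. Replace that component by its limit, keep the component in $\Lambda\times\{0\}$, and call the result $\tilde v^{r,j}$. Then $\tilde v^{r,j}-v^{r,j}\to0$. By (6.4), $\tilde v^{r,j}$ lies in

$$
\{v\in N\mid\langle a,v\rangle=1\},
$$

a convex set of dimension at most $d$.

By the covering hypothesis, any $d+1$ or fewer of the $K$ sets $\operatorname{conv}\{\tilde v^{r,j}\mid k\in G_j\}$ share one of the points $\tilde v^{r,j}$. Helly's theorem gives a point $\tilde v^r$ common to all $K$ sets, and $\|\tilde v^r\|\ge1/\|a\|$.

For each $k$, take weights that represent $\tilde v^r$ in the $k$th set and apply them to the $v^{r,j}$. This gives a vector $v_k^r$ with $v_k^r-\tilde v^r\to0$. It is a positive multiple of $(z_k^r,-1)$ for some $z_k^r\in\operatorname{conv}\{z^{r,j}\mid k\in G_j\}$. Therefore $\nu(z_k^r)-\tilde v^r/\|\tilde v^r\|\to0$ for every $k$. □

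The next lemma passes from agreement of directions to feasibility.

**Lemma 6.3.** *Let $p^r\in P$ and $y^r\in\operatorname{dom}f$ satisfy $\rho(y^r,p^r)\to0$. Suppose that, for $k=1,\dots,K$, there are points $z_k^r$ with*

$$
A_kz_k^r+B_ky_k^r=b_k,\qquad \nu(z_k^r)-\nu(y_0^r)\to0.
$$

*Then $Ey^r\to b$.*

**Proof.** If $\{y_0^r\}$ is bounded, the last coordinate of $\nu(y_0^r)$ stays away from $0$. Then $z_k^r-y_0^r\to0$, and the claim follows.

Suppose that $\{y_0^r\}$ is unbounded, and put $z_0^r=y_0^r$. Along a subsequence, $\nu(z_k^r)\to(w,0)$ for $k=0,\dots,K$, with one unit vector $w$. Fix $R>0$ and define

$$
t_k^r=R/\|z_k^r\|,\qquad \tilde y_k^r=x_k^\circ+t_k^r(y_k^r-x_k^\circ),\qquad k=0,\dots,K.
$$

Then $t_k^r\to0$ and $t_k^r(z_k^r-x_0^\circ)\to Rw$. Hence $\tilde y_0^r\to x_0^\circ+Rw$ and, for $k\ge1$,

$$
B_k\tilde y_k^r=b_k-A_k\big(x_0^\circ+t_k^r(z_k^r-x_0^\circ)\big)\to b_k-A_k(x_0^\circ+Rw).
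$$

Thus $E\tilde y^r\to b$. For large $r$, the convexity and nonnegativity of the residuals give

$$
\rho(\tilde y^r,p^r)\le\rho(x^\circ,p^r)+\rho(y^r,p^r)\le\gamma+1.
$$

By Lemma 6.1, $\tilde y^r$ eventually lies in the set

$$
\{x\mid f(x)\le v^*+\gamma+1+c,\ \|Ex-b\|\le1\}.
$$

This set does not depend on $R$, and it is bounded by Lemma 2.1(a). For large $R$ this contradicts $\tilde y_0^r\to x_0^\circ+Rw$. □

We return to the iterates of the algorithm. Underrelaxation lets us measure a whole period of subproblem solutions against the dual point at which the period began. Define

$$
\omega_r=\sum_{j=r+1}^{r+T}\ \sum_{k\in G_+^j}\rho_k(\hat x_k^j,p^r).
$$

Since the residuals are convex and nonnegative,

$$
\rho(x,p^r)\le\omega_r\qquad\forall x\in H^{r+T}.\tag{6.6}
$$

**Lemma 6.4.** *Let $0<\theta<1$ and $\sigma=\theta(1-\theta)^{T-1}$. For every $r\ge0$,*

$$
\sigma\omega_r\le q(p^{r+T})-q(p^r)+\max_{r<j\le r+T}\varepsilon_j.
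$$

**Proof.** For $r<j\le r+T$, let $\psi_j(p)=L_{G^j}(\hat x^j,p)-q(p^r)$. This function is concave on $\operatorname{dom}q$, and $\omega_r=\sum_j\psi_j(p^r)$. For $i>r$, (3.1) and (6.1) give $\psi_j(\hat p^i)\ge q(\hat p^i)-q(p^r)\ge0$. By (3.3), it follows that $\psi_j(p^i)\ge(1-\theta)\psi_j(p^{i-1})$. Iterating and using (3.4), we get

$$
(1-\theta)^{j-r-1}\psi_j(p^r)\le\psi_j(p^{j-1})\le q(\hat p^j)-q(p^r)+\varepsilon_j.\tag{6.7}
$$

Put $\lambda_j=\theta(1-\theta)^{r+T-j}$. Then $p^{r+T}=(1-\theta)^Tp^r+\sum_j\lambda_j\hat p^j$ is a convex combination, so

$$
\sum_j\lambda_j\big(q(\hat p^j)-q(p^r)\big)\le q(p^{r+T})-q(p^r).
$$

Multiply (6.7) by $\lambda_j$ and sum over $j$. Since $\lambda_j(1-\theta)^{j-r-1}=\sigma$ and $\sum_j\lambda_j\le1$, the claim follows. □

**Proof of Theorem 3.1.** We show in each case that

$$
Ex^r\to b,\qquad\limsup_{r\to\infty}f(x^r)\le q^\infty.\tag{6.8}
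$$

*Case* (i). Lemma 6.4 gives $\omega_r\to0$. Suppose that $\|Ex^{r+T}-b\|$ stays away from $0$ along a subsequence. There are finitely many possible tuples $(G^{r+1},\dots,G^{r+T})$, so we may assume that the tuple is constant along it. Apply Lemma 6.2 with $z^{r,j}=\hat x_0^{r+j}$ to obtain points $z_k^r$.

For $k\ge1$, form $y_k^r$ from the $\hat x_k^{r+j}$ with the weights that form $z_k^r$, and put $y_0^r=z_1^r$. Then $y^r\in H^{r+T}$ and $A_kz_k^r+B_ky_k^r=b_k$. By (6.6) and Lemma 6.3, $Ey^r\to b$ along the subsequence. This contradicts the minimality in (3.5). Hence $Ex^r\to b$. Lemma 6.1 and (6.6) now give

$$
f(x^{r+T})\le q(p^r)+\omega_r+c\|Ex^{r+T}-b\|,
$$

which proves (6.8).

*Case* (ii). The points $p^j$ and $p^{j-1}$ agree outside $G^j$, so

$$
L_{G^j}(\hat x^j,p^j)=L_{G^j}(\hat x^j,p^{j-1})\le q(\hat p^j)+\varepsilon_j.
$$

The right side tends to $q^\infty$, as do $q(p^j)$ and $q(p^{j-1})$. By (3.1),

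$$
\sum_{k\in G_+^j}\big[\rho_k(\hat x_k^j,p^j)+\rho_k(\hat x_k^j,p^{j-1})\big]\to0.\tag{6.9}
$$

We have $x_0^r=\hat x_0^r$. For $k\ge1$ and $j=\max J_k^r$, we have $x_k^r=\hat x_k^j$ and $p_k^r=p_k^j$. Thus (6.9) yields $\rho(x^r,p^r)\to0$.

It also yields $\rho_0(\hat x_0^r,p^r)\to0$ and $\rho_0(\hat x_0^{r+1},p^r)\to0$. Since $d=0$, Lemma 6.2 applies to any subsequence of these two sequences, with the groups $\{1\}$ and $\{2,\dots,K\}$. It shows that $\nu(\hat x_0^{r+1})-\nu(\hat x_0^r)\to0$. We may therefore apply Lemma 6.3 with $y^r=x^r$ and $z_k^r=\hat x_0^j$, where $j=\max J_k^r>r-T$. This gives $Ex^r\to b$, and Lemma 6.1 gives the rest of (6.8).

In both cases, (6.8) and Lemma 2.1(a) show that $\{x^r\}$ is bounded. Every cluster point $x^\infty$ is feasible. Since $f$ is closed,

$$
v^*\le f(x^\infty)\le q^\infty\le v^*.
$$

So $x^\infty$ is optimal and $q^\infty=v^*$. Boundedness and closedness also give $\liminf f(x^r)\ge v^*$, which completes (a).

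Since $q(p^r)\to v^*$ and $q$ is upper semicontinuous, every cluster point of $\{p^r\}$ maximizes $q$. The set of maximizers is nonempty by Lemma 2.1(b). If it is bounded, then so is $P$ [14, Corollary 8.7.1]. This proves (b). □

**Proof of Proposition 5.1.** Fix $r$, and let $\Pi$ be the projection onto $\ker Q$. By Helly's theorem, the sets $\operatorname{conv}\{\Pi\hat x_0^j\mid j\in J_k^{r+T}\}$, $k=1,\dots,K$, have a common point. Hence there are points $z_k\in\operatorname{conv}\{\hat x_0^j\mid j\in J_k^{r+T}\}$ with $z_k-z_1\perp\ker Q$. Form $y\in H^{r+T}$ from them as in case (i), so that $A_ky_0+B_ky_k-b_k=A_k(z_1-z_k)$.

Since $\rho_0(z_k,p^r)\le\omega_r$, the hypothesis on $f_0$ gives

$$
0\le\rho_0\big(\tfrac12(z_k+z_1),p^r\big)\le\omega_r-\tfrac18\langle z_k-z_1,Q(z_k-z_1)\rangle.
$$

Thus $\|Ey-b\|\le c_1\sqrt{\omega_r}$, where $c_1$ depends only on $Q$ and the $A_k$, and $c_1=0$ if $Q=0$. Let $p^*$ maximize $q$, and put $c_2=(c+\|p^*\|)c_1$. By (2.2), Lemma 6.1 and (6.6),

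$$
v^*\le f(y)+\|p^*\|\,\|Ey-b\|\le q(p^r)+\omega_r+c_2\sqrt{\omega_r}.
$$

The dual sequence does not depend on the $\hat x^j$, so here we may take the $\varepsilon_j$ arbitrarily small. Writing $g_r=v^*-q(p^r)$ and $\delta_r=(g_r-g_{r+T})/\sigma$, we obtain from Lemma 6.4

$$
g_r\le\delta_r+c_2\sqrt{\delta_r}.
$$

If $Q=0$, this is $g_{r+T}\le(1-\sigma)g_r$. In general, $\delta_r\le g_0/\sigma$, so $g_r^2\le c_3(g_r-g_{r+T})$ for a constant $c_3>0$. As long as $g_{r+T}>0$, it follows that $1/g_{r+T}-1/g_r\ge1/c_3$. Therefore $g_{iT}\le c_3/i$ for all $i\ge1$. Since $\{g_r\}$ is nonincreasing, $g_r=O(1/r)$. □
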